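# On the Exact Order of a High-Order Iterative Method for Nonlinear Systems as the Number of Substeps Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-step method of Behl et al. has been reported to have order $3(k-1)$. We ask how the exponent $p_k$ in its error equation depends on $k$ when the system is fixed. For a $C^\infty$ system in $\mathbb R^N$ with a simple solution there are exactly three possibilities: $p_k$ is infinite for large $k$, it grows at least like $2^{k/N}$, or the gains $p_{k+1}-p_k$ are eventually periodic. All three occur, and every periodic sequence of integers $\ge2$ is eventually the gain sequence of some polynomial system. Every rational number $\ge 2$ is the mean gain of a polynomial system for all right-hand sides at once. In Hilbert space the trichotomy fails, and every real mean gain $\ge2$ occurs.

*Key words and phrases.* multi-step methods; nonlinear systems; order of convergence; Skolem–Mahler–Lech theorem.

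## 1. Introduction

Let $B_0$ and $B$ be real Banach spaces, let $D\subset B_0$ be open, and let $G:D\to B$. We are concerned with approximating a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Newton's method needs a new derivative at every step. A common way to save work is to build one approximate inverse and reuse it in several corrections. Behl et al. [4] proposed a scheme of this kind, related to the scalar method of Parhi and Gupta [13]. Argyros et al. [2] studied its local and semi-local convergence in Banach spaces. It is defined by $x_{n+1}=y_k(x_n)$, where

$$
\begin{aligned}
y_1&=x-A^{-1}G(x),\\
y_2&=x-2T^{-1}G(x),\\
y_{j+1}&=y_j-MG(y_j),\qquad j\ge2,
\end{aligned}\tag{2}
$$

and

$$A=G'(x),\quad T=A+G'(y_1),\quad L=3G'(y_1)-A,\quad M=L^{-1}TA^{-1}.$$

The displayed definition of $L$ in [2] has $y_2$ in place of $y_1$. We follow the version used in the proofs there.

Let $p_k$ be the order of the iteration function $y_k$. This is the lowest degree in the Taylor series of $y_k(x)-x^*$ at $x^*$, with $p_k=\infty$ if the series vanishes. We call $g_k=p_{k+1}-p_k$ the *gain* of a substep, and $\lim p_k/k$ the *mean gain*.

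According to [4], as quoted in [2], the order is $3(k-1)$, so each substep should gain three. The experiments in [2] do not test this for systems. Four of them start on an invariant line, and the remaining one reaches such a line after one iteration. To see what can happen otherwise, consider

$$G(u,v,w)=(u+v^2,\ v+w^2,\ w+u^3). \tag{3}$$

We show that its orders at the origin are $3,5,8,10,13,15,\dots$, so the gains alternate between two and three. This suggests the question of this paper: *for a fixed system, how can the order depend on the number of substeps?*

Order theorems for methods with a frozen operator give lower bounds that are linear in $k$, with an integer slope [1, 15, 16]. It is also known that a scalar method can lose order on systems [10]. We know of no earlier description of the possible sequences $(p_k)$ for any such method.

The closest results come from other fields. Garoufalidis [7] proved that the orders of vanishing of a $q$-holonomic sequence are eventually quasi-polynomial, and Fuchs and Heintze [6] bounded the valuations of recurrences over function fields. Both treat linear recurrences, whereas (2) is nonlinear. For nonlinear maps, Ghioca and Tucker [8] use linearization, which requires conditions on the eigenvalues, and Gignac and Ruggiero [9] treat superattracting germs in two variables. Theorem 1 below allows any finite dimension, as well as zero and resonant eigenvalues.

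Its proof combines two known ideas. One is the splitting used in Perron-type theorems for difference equations [5]. The other is the use of the Skolem–Mahler–Lech theorem to control orders of vanishing, which goes back to Arnold [3] and also appears in [7, 14].

For $C^\infty$ operators and simple solutions, we prove the following.

- In $\mathbb R^N$, the order becomes infinite, grows at least exponentially, or has eventually periodic gains. In the last case the mean gain is rational with denominator at most $N$, and it is an integer at a nondegenerate minimizer.
- Every periodic pattern of gains $\ge2$ occurs, after an initial segment, for some polynomial system. In Hilbert space, irrational mean gains and intermediate growth occur too.
- Every rational mean gain $\ge2$ is attained by a polynomial system $G(x)=c$ for all $c$ simultaneously.
- For every rational $\gamma>2$ there is a polynomial system whose iterates have exact R-order $\gamma k+\text{const}$. This holds on open sets of starting points, for all large $k$ in an arithmetic progression.

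Section 2 contains the theorems and their proofs. Section 3 treats three examples, including a test problem from [2] whose order is only $2k-1$. Section 4 concludes.

## 2. Convergence Analysis

### 2.1. The error equation

Suppose

$(H_1)$ $G$ is $C^\infty$ near $x^*$, $G(x^*)=0$, and $G'(x^*)$ is invertible.

Method (2) commutes with affine changes of the variable. It is also unchanged when $G$ is multiplied on the left by a constant invertible operator. We may therefore normalize so that

$$x^*=0,\qquad G(x)=x+H(x),\qquad H(0)=0,\quad H'(0)=0.$$

Write $\operatorname{ord}$ for the order of vanishing at $0$, and $O_j$ for a term of order at least $j$. Put

$$a=H'(x),\qquad b=H'(y_1),\qquad K=I-M,\qquad u\circ v=\tfrac12H''(0)(u,v).$$

**Lemma 1.** *Under $(H_1)$, for $x$ near $0$,*

$$y_1=A^{-1}(ax-H(x)),\qquad y_2=T^{-1}(ax-2H(x)+bx), \tag{4}$$

$$M=\tfrac13A^{-1}+\tfrac43L^{-1},\qquad K=L^{-1}(2b-a^2+3ba)A^{-1}, \tag{5}$$

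$$y_{k+1}=Ky_k-MH(y_k),\qquad k\ge2. \tag{6}$$

*If $H_3$ is the cubic part of $H$, then $K=K_2(x)+O_3$ and*

$$K_2(x)v=2\big[(x\circ x)\circ v-x\circ(x\circ v)\big],\qquad y_2=x\circ(x\circ x)+\tfrac12H_3(x)+O_4. \tag{7}$$

*Hence $p_2\ge3$ and $p_{k+1}\ge p_k+2$. If $K_2\equiv0$, as in the scalar case, then $p_{k+1}\ge p_k+3$.*

*Proof.* We have $A=I+a$, $T=2I+a+b$ and $L=2I+3b-a$. Substitution in (2) gives (4) and (6). The identities $3T=L+4A$ and $LA-T=2b-a^2+3ba$ give (5).

The linear part of $a$ is $v\mapsto2x\circ v$. Thus $y_1=x\circ x+O_3$, and $b$ begins with the quadratic term $v\mapsto 2(x\circ x)\circ v$. This gives (7). Finally, (6) implies $p_{k+1}\ge\min\{p_k+\operatorname{ord}K,\,2p_k\}$. $\square$

### 2.2. Dependence on the number of substeps

Suppose in addition

$(H_2)$ $B_0=B=\mathbb R^N$.

We use the Skolem–Mahler–Lech theorem [11] in the following form. If $f(k)=\sum_i f_i(k)c_i^k$ is a finite sum with complex polynomials $f_i$ and nonzero $c_i\in\mathbb C$, then $\{k\ge0:f(k)=0\}$ is the union of a finite set and finitely many infinite arithmetic progressions.

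**Theorem 1.** *Under $(H_1)$ and $(H_2)$, exactly one of the following holds.*

*(i) $p_k=\infty$ for all large $k$.*

*(ii) All $p_k$ are finite, and $p_k\ge c\,2^{k/N}$ for some $c>0$.*

*(iii) All $p_k$ are finite, and $p_k-\gamma k$ is eventually periodic for a rational number $\gamma\ge2$ with denominator at most $N$.*

*Proof.* The cases exclude each other. If one $p_k$ is infinite, then (i) holds by Lemma 1. So assume that all are finite. Below, $C$ denotes constants independent of $j$ and $k$.

*Step 1: reduction to one variable.* For almost every $v\in\mathbb R^N$, none of the countably many leading forms of the $y_k$ vanishes at $v$. Fix such a $v$. Let $z_k$ be the Taylor series of $y_k(tv)$ in $t$, and write $K$ for that of $K(tv)$.

By the Newton–Puiseux theorem, the eigenvalues of $K$ lie in a field $\mathbb C((t^{1/d}))$. This field is complete for the valuation $\nu$ that gives the lowest exponent of $t$. For vectors and matrices, let $\nu$ be the minimum over the entries. By (6),

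$$z_{k+1}=Kz_k+r_k,\qquad \nu(z_k)=p_k,\qquad \nu(r_k)\ge2p_k. \tag{8}$$

Let $P_\lambda$ be the projections onto the generalized eigenspaces of $K$. Then $K^NP_0=0$. For $\lambda\neq0$ and every $j\in\mathbb Z$,

$$K^jP_\lambda=\lambda^j\sum_{i=0}^{N-1}\binom ji(\lambda^{-1}K-I)^iP_\lambda,\qquad\text{so}\qquad \nu(K^jP_\lambda)\ge j\nu(\lambda)-C. \tag{9}$$

Here negative powers are taken on the range of $P_\lambda$.

Set $\gamma=\liminf p_k/k\in[2,\infty]$. Let $P$ be the sum of the $P_\lambda$ with $\lambda\ne0$ and $\nu(\lambda)\le\gamma$, and let $Q=I-P$.

*Step 2: comparison with a linear orbit when $\gamma<\infty$.* Choose $\beta\in(\gamma,2\gamma)$ such that $\beta\le\nu(\lambda)$ for every nonzero eigenvalue omitted from $P$. Then

$$\nu(r_j)\ge\beta j-C\quad(j\ge2),\qquad \nu(K^jQ)\ge\beta j-C,\quad \nu(K^{-j}P)\ge-\gamma j-C\quad(j\ge0).$$

The formula $z_k=K^{k-2}z_2+\sum_{j=2}^{k-1}K^{k-1-j}r_j$ gives $\nu(Qz_k)\ge\beta k-C$. Since $\beta>\gamma$, the series

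$$\xi=K^{-2}Pz_2+\sum_{j\ge2}K^{-1-j}Pr_j$$

converges, and $Pz_k-K^k\xi=-\sum_{j\ge k}K^{k-1-j}Pr_j$. Every term of the last sum has valuation at least $\beta k-C$. Therefore

$$\nu(z_k-K^k\xi)\ge\beta k-C. \tag{10}$$

As $\liminf p_k/k<\beta$, we have $\xi\ne0$.

Suppose $P_\lambda\xi\neq0$. Then $\lambda\ne0$ and $\nu(\lambda)\le\gamma$. From (9) and the identity $P_\lambda\xi=(K^{-k}P_\lambda)K^k\xi$ we get

$$\nu(K^k\xi)\le k\nu(\lambda)+C.$$

By (10), $p_k=\nu(K^k\xi)$ for large $k$. The definition of $\gamma$ now forces $\nu(\lambda)=\gamma$. This holds for every $\lambda$ with $P_\lambda\xi\ne0$, so (9) also gives $|p_k-\gamma k|\le C$.

In the characteristic equation of $\lambda$, two nonzero terms must have equal valuation. The coefficients have integer valuations, so $i\gamma\in\mathbb Z$ for some $1\le i\le N$.

*Step 3: periodicity when $\gamma<\infty$.* Write each eigenvalue with $P_\lambda\xi\ne0$ as $\lambda=c_\lambda t^\gamma(1+\mu_\lambda)$, where $c_\lambda\in\mathbb C\setminus\{0\}$ and $\nu(\mu_\lambda)>0$. By (9),

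$$t^{-\gamma k}K^k\xi=\sum_\lambda c_\lambda^k\sum_{l\ge0}\sum_{i=0}^{N-1}\binom kl\binom ki\mu_\lambda^l(\lambda^{-1}K-I)^iP_\lambda\xi .$$

For a fixed exponent $\sigma$, the indices $l$ that contribute to the coefficient of $t^\sigma$ are bounded independently of $k$. Each coordinate of that coefficient thus has the form required by the Skolem–Mahler–Lech theorem. Hence the set of $k$ for which the coefficient vanishes is eventually periodic.

For large $k$, the number $p_k-\gamma k$ is the least $\sigma$ in the finite set $\frac1d\mathbb Z\cap[-C,C]$ whose coefficient is nonzero. It is therefore eventually periodic, and (iii) holds.

*Step 4: the case $\gamma=\infty$.* Now $Q=P_0$. Choose $\Gamma\ge0$ with $\Gamma\ge\nu(\lambda)$ for all nonzero eigenvalues. Since $p_j/j\to\infty$, we have $K^{k-j}Pz_j\to0$ as $j\to\infty$. For $k\ge N+2$, (8) then gives

$$Pz_k=-\sum_{j\ge k}K^{k-1-j}Pr_j,\qquad Qz_k=\sum_{j=k-N}^{k-1}K^{k-1-j}Qr_j. \tag{11}$$

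Define $q_k=\min_{j\ge k}\{p_j-\Gamma(j-k)\}$. Then $q_k\le p_k$, $q_{k+1}\ge q_k+\Gamma$, and $q_k\to\infty$.

The two sums in (11) have valuations at least $2q_k-C$ and $2q_{k-N}-C$. Thus $p_k\ge2q_{k-N}-C_1$ for a constant $C_1\ge0$. For $j\ge k$ it follows that

$$p_j-\Gamma(j-k)\ge2q_{j-N}-C_1-\Gamma(j-k)\ge2q_{k-N}-C_1 .$$

Hence $q_k-C_1\ge2(q_{k-N}-C_1)$. Since $q_k\to\infty$, this proves (ii). $\square$

*Remark 1.* The proof uses only (6), $K(0)=0$ and $p_2\ge2$. So Theorem 1 holds, with $\gamma\ge1$ in place of $\gamma\ge2$, for every scheme $y_{j+1}=y_j-M(x)G(y_j)$ with a smooth predictor of order at least two and a smooth $M$ satisfying $M(x^*)=G'(x^*)^{-1}$. This includes the frozen Newton method and the other reading of $L$ mentioned after (2).

Fractional mean gains are restricted in two familiar situations.

**Proposition 1.** *Suppose that case (iii) of Theorem 1 holds.*

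*(a) If $G=\nabla f$ and $f''(x^*)$ is positive definite, then the gains are eventually constant.*

*(b) If $N=2$, then $\gamma\notin(2,3)$.*

*Proof.* (a) A linear change of variable in $f$ gives $f''(x^*)=I$. Then $K$ is symmetric, by the first formula in (5). Every $z\in\mathbb R[[t]]^N$ satisfies $\nu(z^{\mathsf T}z)=2\nu(z)$, so

$$2\nu(Kz_k)=\nu(z_k^{\mathsf T}K^2z_k)\ge\nu(z_k)+\nu(K^2z_k).$$

For large $k$ we have $2p_k>p_{k+2}$, and (8) turns this inequality into $2p_{k+1}\ge p_k+p_{k+2}$. The gains are thus eventually nonincreasing positive integers.

(b) Otherwise $\gamma=5/2$, and for almost every $v$ the matrix $K(tv)$ has an eigenvalue of valuation $5/2$. In the equation $\lambda^2-\lambda\operatorname{tr}K+\det K=0$, only the middle term can have a noninteger valuation. Hence $\nu(\operatorname{tr}K)\ge3$, and so $\operatorname{tr}K_2\equiv0$.

Let $R$ be the commutator of the multiplications by $e_1$ and $e_2$ for the product $\circ$. By (7), $K_2(x)w=2\det(w,x)Rx$, which has trace $2\det(Rx,x)$. Thus $R$ is a multiple of $I$. Being a commutator, it is zero. Lemma 1 then gives $\gamma\ge3$, a contradiction. $\square$

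### 2.3. Systems with prescribed gains

Let $W$ be $\mathbb R^m$ or $\ell^2$, with powers and products of vectors taken coordinatewise. Let $\Lambda(s)$ be an invertible operator on $W$ that depends analytically on $s$ in an interval. Define

$$G(s,u,w)=\big(s,\ u,\ \Lambda(s)w+u^3\big),\qquad u,w\in W. \tag{12}$$

**Lemma 2.** *Let $x^*=(s_0,u_0,w_0)$ and $\alpha(h)=\Lambda(s_0)^{-1}\Lambda(s_0+h)-I$. For the equation $G(x)=G(x^*)$,*

$$p_k=3+\operatorname{ord}\alpha^{2(k-2)},\qquad k\ge2 .$$

*Proof.* Let $(h,u,w)$ now denote the displacement from $x^*$, and identify $W$ with $\{0\}\times\{0\}\times W$. After normalization, $H$ takes values in $W$ and equals

$$\alpha(h)w+(\alpha(h)-h\alpha'(0))w_0+\Lambda(s_0)^{-1}(3u_0u^2+u^3).$$

By (4)–(6), all $y_k$ lie in $W$. On $W$ we have $H=0$, $a=\alpha(h)$ and $b=0$. Hence

$$y_k=\big[-\alpha^2(2I-\alpha)^{-1}(I+\alpha)^{-1}\big]^{k-2}y_2=U(h)\,\alpha^{2(k-2)}y_2,$$

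with $U(0)$ invertible. Since $y_2=O_3$, this proves the inequality $\ge$.

Next, $bx=h\alpha'(0)y_1$. By (4), $y_2$ is a polynomial of degree three in $u$. Its cubic part is $V(h)u^3$, where

$$V(h)=(2I+\alpha)^{-1}\big[I+2h\alpha'(0)(I+\alpha)^{-1}\big]\Lambda(s_0)^{-1}.$$

Thus $\partial_{u_i}^3y_k=6U\alpha^{2(k-2)}Ve_i$. As $U(0)$ and $V(0)$ are invertible, this has order $\operatorname{ord}\alpha^{2(k-2)}$ for some $i$. Three differentiations lower the order by at most three, which proves the inequality $\le$. $\square$

Consider the following condition on a sequence $g_2,g_3,\dots$ of integers $\ge2$.

$(C)$ For each $j\ge1$, no sum of $j$ consecutive terms is smaller than the sum of the first $j$ terms.

**Theorem 2.** *Every sequence satisfying $(C)$ is the gain sequence, with $p_2=3$, of an analytic operator on a Hilbert space at a simple zero. The operator can be chosen polynomial if the sequence is bounded. It can be chosen polynomial on some $\mathbb R^N$ if the sequence is eventually periodic.*

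*In particular, every periodic sequence of integers $\ge2$ agrees, after its first period, with the gain sequence of a polynomial system in finite dimension.*

*Proof.* Let $(\omega_1,\omega_2,\dots)=(1,\,g_2-1,\,1,\,g_3-1,\dots)$. On $\ell^2$ define $\alpha(h)e_i=h^{\omega_i}e_{i+1}$. The Taylor coefficients of $\alpha$ have norm at most one, so $\alpha$ is analytic for $|h|<1$. It is a polynomial if the sequence is bounded.

We have $\alpha^{2j}e_i=h^{\omega_i+\dots+\omega_{i+2j-1}}e_{i+2j}$, and the exponent is a sum of $j$ consecutive terms of $(g_k)$. By $(C)$,

$$\operatorname{ord}\alpha^{2j}=g_2+\dots+g_{j+1}.$$

Now apply Lemma 2 with $\Lambda=I+\alpha$ and $x^*=0$. If $\omega_{i+\tau}=\omega_i$ for all $i>m-\tau\ge0$, use $W=\mathbb R^m$ instead and read $e_{m+1}$ as $e_{m+1-\tau}$. The exponents are unchanged.

Finally, take a sequence of period $\tau$ and replace its first $\tau$ terms by $2$. Among its first $j$ terms, only those in positions $\tau+1,\dots,j$ can exceed $2$. The window of positions $i+1,\dots,i+j$ contains the translate of that block by $\tau\lfloor i/\tau\rfloor$. Hence $(C)$ holds. $\square$

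*Remark 2.* For any real $\gamma\ge2$, the orders $p_k=3+\lfloor\gamma(k-2)\rfloor$ have gains satisfying $(C)$. So do the orders $p_k=3+2(k-2)^2$. Both therefore occur in Hilbert space, and $(H_2)$ cannot be dropped from Theorem 1.

*Remark 3.* Theorem 1 in turn implies the Skolem–Mahler–Lech theorem for real recurrences. Given an invertible real matrix $U$ and vectors $c,v$, take

$$\Psi=\begin{pmatrix}0&0&0\\h^2v&h^3U&0\\0&h^2c^{\mathsf T}&0\end{pmatrix},\qquad \alpha=\begin{pmatrix}0&hI\\h^{-1}\Psi&0\end{pmatrix}.$$

Then $\alpha^2=\operatorname{diag}(\Psi,\Psi)$. For $k\ge4$, Lemma 2 gives $3k-5\le p_k\le3k-3$, with $p_k=3k-5$ exactly when $c^{\mathsf T}U^{k-4}v\ne0$.

One might expect a fractional mean gain to disappear when the right-hand side of (1) is perturbed. It need not.

**Theorem 3.** *For every rational $\gamma\ge2$ there is a polynomial map $G$ of some $\mathbb R^N$, with polynomial inverse, such that the orders for the equation $G(x)=c$ are independent of $c\in\mathbb R^N$ and satisfy $p_k=\gamma k+O(1)$.*

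*Proof.* Write $\gamma=2m/n$ with even integers $m\ge n\ge2$, and put $j=m-n$. On $\mathbb R^m$, with basis $e_0,\dots,e_{m-1}$, define

$$Se_i=e_{i+1}\ \ (i<m-1),\qquad Re_i=e_{i+1}\ \ (i<j),\qquad Ee_{m-1}=e_0 .$$

Each of these operators sends the remaining basis vectors to zero. Both $S$ and $E-R$ are nilpotent. Thus $\Lambda(s)=e^{sS}e^{s(E-R)}$ and its inverse are polynomial, and so are the map (12) and its inverse.

For every $s_0$, the matrix $\alpha(h)$ of Lemma 2 is conjugate to $\Lambda(h)-I$ by the constant matrix $e^{s_0(E-R)}$. So the orders do not depend on $c$, and we may take $\alpha=\Lambda-I$.

With $\Delta=\operatorname{diag}(1,h,\dots,h^{m-1})$ and $\varepsilon=h^m$,

$$\Delta^{-1}\alpha\Delta=e^Se^{\varepsilon E-R}-I=Z+\varepsilon Z_1+O(\varepsilon^2),$$

where

$$Z=\int_0^1e^{\sigma S}(S-R)e^{-\sigma R}\,d\sigma,\qquad Z_1e_{m-1}=e^S\int_0^1e^{-\tau R}e_0\,d\tau .$$

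The range of $Z$ lies in the span of $e_{j+1},\dots,e_{m-1}$, and $Z$ acts on that span as $e^S-I$. Therefore $Z^n=0$ and $Z^{n-1}=e_{m-1}\varphi$, where

$$\varphi=e_{j+1}^{\mathsf T}Z=\int_0^1e_j^{\mathsf T}e^{-\sigma R}\,d\sigma .$$

The row $\varphi$ involves only the coordinates $0,\dots,j$, so $\varphi e^S=\varphi e^R$. It follows that $(\Delta^{-1}\alpha\Delta)^n=\varepsilon Y+O(\varepsilon^2)$, with

$$\operatorname{tr}Y=n\,\varphi Z_1e_{m-1}=\frac n{j!}\int_0^1\!\!\int_0^1(1-\sigma-\tau)^j\,d\sigma\,d\tau>0,$$

because $j$ is even.

Thus $Y$ is not nilpotent, and $(\Delta^{-1}\alpha\Delta)^{nl}$ has order exactly $ml$ in $h$ for every $l\ge1$. Conjugation by $\Delta$ changes orders by less than $m$, and $\operatorname{ord}\alpha^i$ is nondecreasing in $i$. Hence $\operatorname{ord}\alpha^i=mi/n+O(1)$, and Lemma 2 completes the proof. $\square$

### 2.4. The order of the iterates

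The number $p_k$ describes one iteration, and a sequence of iterates may converge faster. For the systems (12), in fact, $x_2$ is already the solution. We now show that fractional slopes also occur for the R-order [12] of sequences that do not terminate.

**Theorem 4.** *Let $\gamma>2$ be rational. There are a polynomial system in finite dimension with a simple zero at $0$ and mean gain $\gamma$, an integer $m$, and a constant $\kappa$ with the following property. For every sufficiently large $k\equiv2\pmod m$, there is an open set $\Omega$ with $0\in\overline\Omega$ such that each $x_0\in\Omega$ gives*

$$c_1(\gamma k+\kappa)^n\le-\log\|x_n\|\le c_2(\gamma k+\kappa)^n,\qquad n\ge0,$$

*with $c_1,c_2>0$ independent of $n$. Thus these sequences have R-order exactly $\gamma k+\kappa$.*

*Proof.* Write $\gamma=2+2\theta$, where $\theta=(d-1)/m$ with integers $m\ge2$ and $d\ge3$. Fix an integer $q>d+\gamma$. For $x=(s,w)\in\mathbb R\times\mathbb R^m$, with coordinates numbered $0,\dots,m$, put

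$$H(s,w)=\big(s^qw_m,\ \alpha(s)w+s^3e_1\big),\qquad \alpha(s)e_i=se_{i+1}\ \ (i<m),\quad \alpha(s)e_m=s^de_1 .$$

Use the maximum norm and fix $0<\varepsilon<\min\{1,\theta\}/2$. Set $\sigma=|s|$ and

$$\Omega=\{0<\sigma<\delta,\ \|w\|<\sigma^{1-\varepsilon}\},\qquad \Delta=\operatorname{diag}\big(\sigma^{d-q},1,\sigma^\theta,\dots,\sigma^{(m-1)\theta}\big).$$

For fixed $k$, the estimates below are uniform in $\Omega$ as $\sigma\to0$.

*The operator $K$.* Column $0$ of $\Delta a\Delta^{-1}$ is $O(\sigma^{q-d})$, and all its other nonzero entries have modulus $\sigma^{1+\theta}$. Thus $\Delta a\Delta^{-1}=\sigma^{1+\theta}(\Pi+o(1))$, where

$$\Pi e_0=0,\qquad \Pi e_i=\pm e_{i+1}\ \ (1\le i<m),\qquad \Pi e_m=\pm e_0\pm e_1 .$$

The signs depend only on the sign of $s$.

Since $y_1=a(x-y_1)-H(x)$, coordinate $0$ of $y_1$ is a number $\eta=O(\sigma^{q-1})$. Row $0$ of $b$ is $O(|\eta|^{q-1})$, column $0$ is bounded, and the remaining entries are $O(|\eta|)$. Hence $\Delta b\Delta^{-1}=O(\sigma^{q-d})=o(\sigma^\gamma)$. By (5),

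$$\Delta K\Delta^{-1}=-\tfrac12\sigma^\gamma(\Pi^2+o(1)).$$

*The second substep.* We have

$$ax-2H(x)=(q-1)s^qw_me_0+\big(s^3+(d-1)s^dw_m\big)e_1,$$

so $\Delta(ax-2H(x))=s^3e_1+o(\sigma^3)$. The range of $\alpha'(0)$ lies in the span of $e_2,\dots,e_m$, and $\|y_1\|=O(\sigma^{2-2\varepsilon})$. Therefore

$$\Delta bx=O(\sigma^{1+\theta}\|y_1\|+|\eta|)=o(\sigma^3).$$

By (4), $\Delta y_2=\frac12s^3(e_1+o(1))$.

*The later substeps.* If $\|\Delta y\|\le1$, then coordinate $0$ of $y$ has modulus at most $\sigma^{q-d}\|\Delta y\|$. The formula for $H$ then gives $\|\Delta H(y)\|=O(\sigma^{q-d})\|\Delta y\|^2$. Induction in (6) now yields

$$\Delta y_k=\pm2^{1-k}\sigma^{3+\gamma(k-2)}\big(\Pi^{2(k-2)}e_1+o(1)\big). \tag{13}$$

The vector $\Pi^{2(k-2)}e_1$ is never zero, and $\Omega$ contains an initial segment of every ray with $s\ne0$. Hence $p_k=\gamma k+O(1)$.

Let $k>2$ and $k\equiv2\pmod m$. Then $\Pi^{2(k-2)}e_1=\pm e_0\pm e_1$. Write $y_k=(s^+,w^+)$ and define $\kappa$ by $\rho=3+\gamma(k-2)+q-d=\gamma k+\kappa$. By (13),

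$$|s^+|=2^{1-k}\sigma^\rho(1+o(1)),\qquad \|w^+\|=O(\sigma^{\rho-q+1}).$$

If $\varepsilon\rho\ge q$ and $\delta$ is small, then $y_k$ maps $\Omega$ into itself. Along an orbit, $-\log|s_{n+1}|=-\rho\log|s_n|+O(1)$. For small $\delta$, this places $-\log|s_n|$ between two positive multiples of $\rho^n$. The assertion follows from $|s_n|\le\|x_n\|\le|s_n|^{1-\varepsilon}$. $\square$

## 3. Examples

The results in this section are derived exactly, without numerical estimation.

**Example 1.** Consider Example 3 of [2],

$$G_i(u)=u_iu_{i+1}-1,\qquad i\in\mathbb Z/99\mathbb Z,$$

with solution $x^*=(1,\dots,1)$. We claim that $p_k=2k-1$ for all $k\ge2$.

Let $f_i=G'(x^*)^{-1}e_i$ and $\varphi(v)=v_2-v_{99}$. Since $\varphi$ is the difference of rows $1$ and $99$ of $G'(x^*)$, we have $\varphi(f_1)=1$ and $\varphi(f_{99})=-1$. Also $e_1\circ v=\frac12(v_2f_1+v_{99}f_{99})$, so $\varphi(e_1\circ v)=\frac12\varphi(v)$.

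By Lemma 1, the term of degree $2k-1$ in the error is $K_2(x)^{k-2}(x\circ(x\circ x))$. For the displacement $x=e_1+te_2$ we have $x\circ x=tf_1$, and hence

$$\varphi\Big(K_2(x)^{k-2}\big(x\circ(x\circ x)\big)\Big)=\tfrac t2\big(-\tfrac12\big)^{k-2}+O(t^2).$$

This proves the claim. The order $3(k-1)$ therefore fails on this system for every $k\ge3$. The starting point $(2,\dots,2)$ used in [2] lies on an invariant line, on which the scalar bound of Lemma 1 applies.

**Example 2.** For the system (3), we claim that $p_k=\lfloor5k/2\rfloor-2$.

The nonzero entries of $a$ are $a_{12}=2v$, $a_{23}=2w$ and $a_{31}=3u^2$. Those of $b$ are $b_{12}=2w^2+O_4$, $b_{23}=O_3$ and $b_{31}=O_4$. Formulas (5) and (7) give

$$K=\begin{pmatrix}O_4&2w^2+O_3&-2vw+O_3\\-3u^2w+O_4&O_4&O_3\\O_4&O_3&O_4\end{pmatrix},\qquad y_2=\begin{pmatrix}vw^2\\0\\u^3/2\end{pmatrix}+O_4 .$$

By (6), the coordinates of $y_3$ have orders $(5,\ \ge6,\ \ge6)$. For $p\ge5$, two further applications of (6) transform the orders as follows:

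$$(p,\ \ge p+1,\ \ge p+1)\ \to\ (\ge p+3,\ p+3,\ \ge p+4)\ \to\ (p+5,\ \ge p+6,\ \ge p+6).$$

Each exact order comes from a single term, through $K_{21}$ and then $K_{12}$, so no cancellation is possible. The claim follows by induction.

By Theorem 1 and Proposition 1(b), three is the least dimension in which the mean gain can lie strictly between two and three.

Table 1. Orders for Examples 1 and 2.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Reported order $3(k-1)$ | 3 | 6 | 9 | 12 | 15 | 18 | 21 |
| Example 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
| Example 2 | 3 | 5 | 8 | 10 | 13 | 15 | 18 |

**Example 3.** Case (i) of Theorem 1 occurs for affine systems. To obtain case (ii), let $(s,w)\in\mathbb R\times\mathbb R^5$, put $z=sw_1-w_5$, and define

$$G(s,w)=\Big(s,\ w+\big(w_4^2,\ sz,\ sw_2,\ 8sw_3-4s^2w_2-s^3z,\ sw_4^2\big)\Big).$$

All $y_k$, and the range of $K$, lie in $W=\{s=0\}$. Let $\zeta_k$ be the $w_4$-coordinate of $y_k$, and let $\alpha(s)w$ be the part of $H$ that is linear in $w$. Then $\alpha^4=0$, and on $W$

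$$a=\alpha+2w_4(e_1+se_5)e_4^{\mathsf T},\qquad b=2\zeta_1e_1e_4^{\mathsf T}.$$

Both $\alpha$ and $e_4^{\mathsf T}$ annihilate $e_1+se_5$. Hence $a$ is nilpotent on $W$, and $m_j:=e_4^{\mathsf T}a^je_1=e_4^{\mathsf T}\alpha^je_1$. Direct calculation gives

$$m_1=-s^4,\qquad m_2=-4s^4,\qquad m_3=8s^4,$$

and $m_j=0$ otherwise.

By (5) and the Sherman–Morrison formula, on $W$ we have $K=K_0+c\,\mu\psi$. Here $c$ is a scalar and

$$K_0=-a^2(2I-a)^{-1}(I+a)^{-1},\qquad \mu=(2I-a)^{-1}e_1,\qquad \psi=e_4^{\mathsf T}(2I-a)^{-1}.$$

Expanding in powers of $a$ gives

$$4\psi\mu=m_1+\tfrac34m_2+\tfrac12m_3=0,\qquad -8\psi K_0\mu=m_2+\tfrac12m_3=0,$$

and $\psi K_0^j\mu=0$ for $j\ge2$. In the expansion of a power of $K$, every product with two factors $\mu\psi$ therefore vanishes. Since $K_0$ is nilpotent, so is $K$. This excludes case (iii), in which Step 2 of the proof of Theorem 1 produces a nonzero eigenvalue.

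To exclude case (i), start on the curve $w=(0,s,2s^2,0,0)$. There (4) gives $y_1=s^2e_3$ and $y_2=2s^3e_4$. On $W$ we then have $b=0$ and $K=-\frac12\alpha^2+\frac14\alpha^3$. Thus $K^2=0$, $Ky_2=0$ and $e_4^{\mathsf T}Ke_1=4s^4$.

Recurrence (6) reads $y_{k+1}=Ky_k-\zeta_k^2(I-K)e_1$. It implies $Ky_k=-\zeta_{k-1}^2Ke_1$ for $k\ge2$, and so

$$\zeta_{k+1}=4s^4(\zeta_k^2-\zeta_{k-1}^2),\qquad \zeta_1=0,\quad\zeta_2=2s^3 .$$

If some $p_k$ were infinite, the analytic functions $\zeta_k$ and $\zeta_{k+1}$ would vanish identically. Running the recurrence backwards would give $\zeta_2\equiv0$, which is false.

Hence case (ii) holds. On this system the order is finite for every $k$ and at least $c\,2^{k/6}$ for some $c>0$, although $M$ is never updated within an iteration.

## 4. Conclusions

At a simple solution of a smooth system, each substep of method (2) gains at least two orders, and the reported gain of three can fail. In finite dimension, the order is eventually linear plus periodic unless it becomes infinite or grows at least exponentially. In the linear case, the possible eventual gain sequences are exactly the periodic sequences of integers $\ge2$. Fractional mean gains can persist for all right-hand sides, and they can govern the R-order of the iterates. They cannot occur at a nondegenerate minimizer in finite dimension.

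Two questions are left open. We have not classified the growth rates within case (ii). We have also computed the R-order of the iterates only for the family in Theorem 4, and its dependence on $k$ for an arbitrary system remains to be described.

## References

[1] S. Abbasbandy, P. Bakhtiari, A. Cordero, J.R. Torregrosa, T. Lotfi, New efficient methods for solving nonlinear systems of equations with arbitrary even order, *Appl. Math. Comput.* 287–288 (2016), 94–103.

[2] I.K. Argyros, S. Shakhno, Y. Shunkin, S. Regmi, C.I. Argyros, On local and semi-local convergence analysis of a high-order iterative method for solving nonlinear systems without high derivatives, 2025.

[3] V.I. Arnold, Bounds for Milnor numbers of intersections in holomorphic dynamical systems, in: *Topological methods in modern mathematics*, Publish or Perish, Houston, 1993, 379–390.

[4] R. Behl, S. Bhalla, Á.A. Magreñán, S. Kumar, An efficient high order iterative scheme for large nonlinear systems with dynamics, *J. Comput. Appl. Math.* 404 (2022), 113249.

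[5] C.V. Coffman, Asymptotic behavior of solutions of ordinary difference equations, *Trans. Amer. Math. Soc.* 110 (1964), 22–51.

[6] C. Fuchs, S. Heintze, On the growth of linear recurrences in function fields, arXiv:2006.11074.

[7] S. Garoufalidis, The degree of a $q$-holonomic sequence is a quadratic quasi-polynomial, arXiv:1005.4580.

[8] D. Ghioca, T.J. Tucker, Periodic points, linearizing maps, and the dynamical Mordell–Lang problem, arXiv:0805.1560.

[9] W. Gignac, M. Ruggiero, Growth of attraction rates for iterates of a superattracting germ in dimension two, arXiv:1209.3450.

[10] M. Grau-Sánchez, M. Noguera, S. Amat, On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods, arXiv:1110.2281.

[11] C. Lech, A note on recurring series, *Ark. Mat.* 2 (1953), 417–421.

[12] J.M. Ortega, W.C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

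[13] S.K. Parhi, D.K. Gupta, A sixth order method for nonlinear equations, *Appl. Math. Comput.* 203 (2008), 50–55.

[14] S. Saleh, J.W. Yap, Degree growth of iterates of curves and likely intersections, arXiv:2609.20580.

[15] J.R. Sharma, D. Kumar, On a class of efficient higher order Newton-like methods, *Math. Model. Anal.* 24 (2019), 105–126.

[16] J.F. Traub, *Iterative methods for the solution of equations*, Prentice–Hall, Englewood Cliffs, 1964.
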